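# The Computational Price of Stochastic Pooling in Multi-instance AUC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic pooling trains a multi-instance model on $B$ random instances from each bag of size $N$. This paper studies the cost of reaching AUC $1-\epsilon$ in this way, for noiseless data obeying the standard multi-instance assumption. In the statistical query model, we prove a trade-off for every class of instance-level concepts that share a positive instance. A learner that reads only $B$ instances of each bag must either solve an instance-level screening problem to accuracy $O(\sqrt\epsilon)$ or pay $\epsilon^{-\Omega(N/B)}$. Once $B\ge 6\sqrt{N\log(1/\epsilon)}$, paying $\epsilon^{-O(N/B)}$ does relax the required accuracy to about $1/N$. When $B<N$ is below a small multiple of this threshold, no payment does. A learner that revisits bags one instance at a time obtains the same relaxation with polynomial overhead.

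For linear instance scorers with margin $\gamma$, in high enough dimension and for small enough $\epsilon$, we determine the exponent of $1/\epsilon$ up to a factor $O(\log(1/\gamma))$. It is $\min\{N/B,\gamma^{-1/2}\}$ above the threshold and $\gamma^{-1/2}$ below it, whereas it is $O(1)$ with revisits. Assuming exponential hardness of learning with errors, slightly weaker lower bounds hold for all algorithms in a narrower parameter range. Polynomially many samples suffice even for $B=1$, so the price is computational.

## 1. Introduction

In multi-instance learning (MIL), a label belongs to a bag of instances, such as the slices of a scan or the patches of a slide. Under the standard assumption, a bag is positive when it contains a positive instance, called a *witness* (Dietterich et al., 1997). Large bags do not fit in GPU memory, so training often uses a few sampled instances per bag.

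Zhu et al. (2023) studied this practice for deep AUC maximization. They noted that pooling a mini-batch gives a biased prediction, and their MIDAM algorithm corrects it with a running estimate for each bag. They proved convergence to a stationary point of a surrogate objective.

Two questions remain. First, stationarity says nothing about the AUC attained. Second, the bias of one estimator does not show that carrying information between visits to a bag is necessary. Another loss, pooling operator or debiasing scheme might work equally well from a single small sample of each bag. Indeed, when instances are independent, one instance per bag suffices for every class learnable by statistical queries (Blum & Kalai, 1998).

We address both questions for noiseless data with arbitrary dependence inside bags. The relevant instance-level task is *screening*: discard half of the negative instances while losing only a small mass of witnesses. Our contributions are as follows.

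- We give a unified algorithm that reaches AUC $1-\epsilon$ from any statistical query (SQ) screener. With revisits, it needs screening accuracy only about $1/N$. Without revisits, the same accuracy suffices at an extra cost $\epsilon^{-O(N/B)}$, provided $B\ge6\sqrt{N\log(1/\epsilon)}$.
- We prove a converse for every concept class with a common witness. Unless it can screen to accuracy $O(\sqrt\epsilon)$, an SQ learner cannot improve the exponent $N/B$ or the threshold on $B<N$ by more than constant factors. The architecture, loss and pooling operator are unrestricted.
- For linear scorers with margin $\gamma$, such as a linear head on a frozen encoder, we obtain the exponents in Table 1. The upper bounds are also running times. The lower bounds extend beyond SQ learners under a lattice assumption, with a polylogarithmic loss in the exponent and further conditions on the parameters.

**Table 1.** Exponent of $1/\epsilon$ in the SQ cost of reaching AUC $1-\epsilon$. Here $\kappa=\gamma^{-1/2}$ is large, $L=\log(1/\epsilon)\ge\kappa\log(NL)$, and the dimension is at least $\kappa^2L$.

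| Access to each bag | Lower bound | Upper bound |
|---|---|---|
| Revisits, one instance at a time | – | $O(1)$ |
| $B\ge6\sqrt{NL}$ instances | $\Omega(\min\{N/B,\ \kappa/\log\kappa\})$ | $O(\min\{N/B,\ \kappa\})$ |
| $B<\min\{N,c\sqrt{NL}\}$ instances | $\Omega(\kappa/\log\kappa)$ | $O(\kappa)$ |

## 2. Related Works

**Stochastic pooling.** MIDAM treats smoothed-max and attention pooling (Ilse et al., 2018) by coupled compositional optimization (Wang & Yang, 2022). Wei et al. (2026) improve the treatment of convex log-sum-exp objectives, and Hu et al. (2020) prove lower bounds for biased gradient oracles. These results concern a fixed objective. Ours concern the attainable AUC, whatever objective is used.

**Learning theory of MIL.** Auer et al. (1998) showed that dependence inside bags can make MIL as hard as learning DNF formulas. Sabato & Tishby (2012) reduce whole-bag MIL to one-sided instance learning by boosting, and our algorithm with revisits is a variant of that idea. Screening is closely related to reliable learning (Kalai et al., 2012). Our screener for linear scorers uses known polynomial methods (Klivans & Servedio, 2008; Kanade & Thaler, 2014; Goel et al., 2017) and the random features of Kar & Karnick (2012). What is new here is the dependence on $B$.

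**Inference from partial observations.** We use the smoothed Good–Toulmin estimator of Orlitsky et al. (2016). An exponent inversely proportional to the sampling rate also appears in population recovery (Moitra & Saks, 2013; Polyanskiy et al., 2017). There it governs sample complexity, whereas our problem has polynomial sample complexity for linear scorers. Our converse uses the approximate degree of OR (Buhrman et al., 1999) and its dual interpretation (Bogdanov et al., 2016).

**Hardness with a margin.** Squared linear forms encode parity or decryption in lower bounds for intersections of halfspaces (Klivans & Sherstov, 2009; Tiegel, 2024; Patel & Vempala, 2026). We combine that device with the Merlin–Arthur inner product protocol of Aaronson & Wigderson (2009), using algebraic geometry codes as in Rubinstein (2018).

## 3. Preliminaries

**Notations.** A bag is a tuple $X\in\mathcal X^N$ with $N\ge2$; repeated instances are allowed. Throughout, $0<\epsilon\le e^{-4}$ and $L=\log(1/\epsilon)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

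**Multi-instance learning.** A concept is a pair of disjoint sets $H^+,H^-\subseteq\mathcal X$. A task for a concept class $\mathcal H$ consists of distributions $\mathcal D_+,\mathcal D_-$ on bags such that, for some concept in $\mathcal H$, every positive bag meets $H^+$ and every negative bag lies in $H^-$.

In the *margin class*, $\mathcal X$ is the unit ball of $\mathbb R^d$, and
$$H^+=\{x:\langle w,x\rangle\ge\gamma\},\qquad H^-=\{x:\langle w,x\rangle\le0\},\qquad\|w\|\le1.$$
We write $\kappa=\gamma^{-1/2}\ge1$.

**AUC maximization.** For independent $X\sim\mathcal D_+$ and $X'\sim\mathcal D_-$, let
$$\mathrm{AUC}(h)=\Pr[h(X)>h(X')]+\tfrac12\Pr[h(X)=h(X')].$$
A learner has *error* $\epsilon$ if its output satisfies $\mathbb E[1-\mathrm{AUC}(h)]\le\epsilon$ on every task. The predictor $h$ sees the whole bag at test time.

**Access to bags.** A *$B$-learner* requests a label and receives $B$ instances of a fresh bag with that label, sampled uniformly without replacement. Thus $B$ is the total number of instances read from one bag. A *revisiting learner* may continue drawing instances from the same bag.

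**Cost.** An SQ learner (Kearns, 1998) receives no samples. It asks for expectations of $[-1,1]$-valued functions of what it would have observed. It has *cost* $T\ge1$ if it makes at most $T$ queries, tolerates arbitrary errors of $1/T$ in the answers, and outputs scores that are integers of at most $T$ bits. Let $T_B(\epsilon)$ be the least cost of an SQ $B$-learner with error $\epsilon$. A sample-based learner has *time* $T$ if training and one evaluation of its output each take at most $T$ steps.

**Screening.** A screener has SQ access to two distributions $P,Q$ on instances. For an unknown concept in $\mathcal H$, we have $Q(H^-)=1$, while $P$ is arbitrary. The screener has *accuracy* $\delta$ if its output $V\subseteq\mathcal X$ always satisfies
$$\mathbb E\,Q(V)\le\tfrac12,\qquad\mathbb E\,P(H^+\setminus V)\le\delta.$$
Let $\mathsf S(\delta)$ be the least cost of such a screener. This quantity does not involve bags.

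## 4. Multi-instance AUC Maximization by Screening

We build a set $W$ of flagged instances and predict by max pooling of the flags. Let $P$ and $Q$ be the laws of a random instance of a positive and a negative bag, respectively.

Suppose $W$ misses a fraction $m$ of the positive bags. Their witnesses may have mass only $m/N$ under $P$, so finding them requires finer screening as $m$ decreases. If we could suppress the bags already flagged, these witnesses would have relative mass at least $1/N$. The difficulty is that a sample from a flagged bag may contain no flagged instance.

### 4.1. Stochastic Pooling Estimators

Let $x$ be a uniformly random instance of $X$. A *gate of size $A$* for $W$ is a random variable $\omega$ with $|\omega|\le A$ whose conditional mean $\pi$, given $X$ and the position of $x$, satisfies
$$\pi=1\ \text{ if }X\cap W=\emptyset,\qquad 0\le\pi\le\epsilon\ \text{ otherwise.}\tag{1}$$

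**Running gate.** Draw $\lceil NL\rceil$ further instances of $X$ with replacement, and set $\omega=1$ if none is flagged and $\omega=0$ otherwise. This processes one instance at a time and keeps one bit of state. Equivalently, it tests whether a MIDAM-style moving average of the flags is still zero.

**Extrapolated gate.** Let $x$ be the first of the $B$ sampled instances. Set $p=B/(8N)$ and $r=2\log(4/\epsilon)$, let $Z\sim\mathrm{Poisson}(r)$, and define
$$g(i)=\Big(-\frac{1-p}{p}\Big)^i\Pr[Z\ge i].$$
Draw $K\sim\mathrm{Bin}(N-1,p)$. If $K<B$, let $I$ count the flagged instances among the $K$ that follow $x$. Otherwise let $I=0$. Put
$$\omega=\mathbb 1[x\notin W]\,\frac{g(I)+\epsilon/2}{1+\epsilon/2}.$$
The negative values of this gate cancel the contribution of flagged bags whose flags went unseen.

**Lemma 1.** *The running gate is a gate of size $1$. If $B\ge6\sqrt{NL}$, the extrapolated gate is a gate of size $\epsilon^{-32N/B}$.*

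### 4.2. The Unified Algorithm

For sets $W,V\subseteq\mathcal X$, define
$$P_W(\cdot)=\frac{\mathbb E_{\mathcal D_+}[\omega\,\mathbb 1[x\in\cdot\,]]+\epsilon\,Q(\cdot)}{\mathbb E_{\mathcal D_+}[\omega]+\epsilon},\qquad Q_V(\cdot)=\frac{Q(\cdot\cap V)+\frac\beta2Q(\cdot)}{Q(V)+\frac\beta2}.\tag{2}$$
By (1), $P_W$ is a probability distribution even though $\omega$ can be negative. The parameters are
$$R=\lceil\log_4(12/\epsilon)\rceil,\qquad\beta=\frac{\epsilon}{12NR},\qquad J=\lceil\log_2(2/\beta)\rceil,\qquad\delta_*=\frac1{4NJ}.$$
In particular, $1/\delta_*=\Theta(N\log(N/\epsilon))$.

> **Algorithm 1.** Gated screening
>
> 1. Set $W=\emptyset$.
> 2. Repeat $R$ times:
>    - Set $V=\mathcal X$.
>    - Repeat $J$ times: run the screener on $(P_W,Q_V)$ with accuracy $\delta_*$, and intersect $V$ with its output.
>    - Replace $W$ by $W\cup V$.
> 3. Return $h(X)=\max_{x\in X}\mathbb 1[x\in W]$.

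The *ungated variant* performs one outer round, with $P$ in place of $P_W$ and accuracy $\epsilon\delta_*$.

**Computational Costs:** There are at most $RJ$ calls to the screener. The denominators in (2) are at least $\epsilon$ and $\beta/2$. A query of tolerance $\tau$ to either distribution can therefore be answered by estimating its numerator and denominator with $O(1)$ queries of tolerance $c\tau\beta/A$. The total overhead is $\mathrm{poly}(N/\epsilon)\,A$.

## 5. Complexity Analysis

**Approach of Analysis.** For the upper bounds, each round reduces the fraction of missed positive bags by a constant factor, until it is of order $\epsilon$.

For the lower bounds, we turn each instance $x\sim P$ of a screening problem into a positive bag by mixing copies of $x$ with copies of an obvious witness. If $x$ is not a witness, the obvious witness is always present. If $x$ is a witness, it is absent with probability at least $\sqrt\epsilon$. High AUC then requires recognizing $x$ itself. We choose the two mixing rules so that $B$ sampled positions can barely distinguish them. The training data can then be simulated without knowing which instances are witnesses.

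**Theorem 1.** *For every concept class, error $\epsilon$ is attained at the following SQ costs.*

*(a) For every $B\ge1$: $\ T_B(\epsilon)\le(N/\epsilon)^C\,\mathsf S(\epsilon\delta_*)$.*

*(b) For $B\ge6\sqrt{NL}$: $\ T_B(\epsilon)\le(N/\epsilon)^C\,\epsilon^{-32N/B}\,\mathsf S(\delta_*)$.*

*(c) With revisits and the running gate, the cost is at most $(N/\epsilon)^C\,\mathsf S(\delta_*)$.*

**Assumption 1.** Some instance $x^\circ$ belongs to $H^+$ for every concept in $\mathcal H$.

Adjoining such an instance to any class leaves $\mathsf S$ unchanged.

**Theorem 2.** *Under Assumption 1, for every $1\le B\le N$,*
$$T_B(\epsilon)\ge\tfrac18\min\big\{\epsilon^{-cN/B},\ \mathsf S(8\sqrt\epsilon)\big\}.$$
*If $B<\min\{N,c\sqrt{NL}\}$, then $T_B(\epsilon)\ge\frac18\mathsf S(8\sqrt\epsilon)$.*

**Remark:** For $N\le1/\epsilon$, Theorems 1 and 2 match up to constant powers of $\epsilon$, the constant in the threshold on $B$, and the factor $\mathsf S(\delta_*)$. They apply to any instance model, including deep networks. Sampling is cheap if fine screening is cheap. Otherwise, its cost is governed by the fraction $B/N$.

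The next theorem shows that fine screening is already expensive for linear scorers.

**Theorem 3.** *Consider the margin class with $\kappa\ge C$, $\epsilon\le\kappa^{-5}$ and $d\ge\kappa^2L$. Let $F=(NL)^{C\kappa}$.*

*(a) If $B<\min\{N,c\sqrt{NL}\}$, then*
$$\epsilon^{-c\kappa/\log\kappa}\le T_B(\epsilon)\le F\,\epsilon^{-C\kappa}.$$

*(b) If $B\ge6\sqrt{NL}$, then*
$$\tfrac14\,\epsilon^{-c\min\{N/B,\ \kappa/\log\kappa\}}\le T_B(\epsilon)\le F\,\epsilon^{-C\min\{N/B,\ \kappa\}}.$$

*(c) With revisits, cost $F\epsilon^{-C}$ suffices.*

*The upper bound in (a) and the lower bound in (b) hold for every $B$. Each upper bound, multiplied by $\mathrm{poly}(d)$, also bounds the time of a sample-based learner.*

When $L\ge\kappa\log(NL)$, we have $F\le\epsilon^{-C}$, which gives Table 1. To go beyond SQ learners, we use an exponential form of the learning with errors (LWE) assumption (Regev, 2009).

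**Assumption 2.** Let $q$ be the least prime above $D^3$, and let $\sigma$ be uniform in $\mathbb F_q^D$. An LWE sample is $(a,\langle a,\sigma\rangle+e)$, with $a$ uniform and $e$ a rounded Gaussian of standard deviation $D$. For some $c>0$ and all large $D$, no circuit of size $2^{cD}$ distinguishes LWE samples from uniform samples with advantage $1/4$.

**Theorem 4.** *Suppose Assumption 2 holds, and let $\xi=\log(\kappa L)$. Consider the margin class with $\kappa\ge C$, $\min\{\kappa,L\}\ge\xi^6$, $N\le1/\epsilon$ and $d=\lceil\kappa^2L\rceil$. Every sample-based $B$-learner with error $\epsilon$ has time at least*
$$\tfrac1{10}\,\epsilon^{-c\min\{N/B,\ \kappa/\xi^5\}}.$$
*If $B<\min\{N,c\sqrt{NL}\}$, the minimum can be replaced by $\kappa/\xi^5$.*

**Proposition 1.** *For the margin class, a $1$-learner with unlimited time attains error $\epsilon$ from $\mathrm{poly}(d,N,1/\epsilon)$ samples.*

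**Corollary 1.** *Consider the margin class with $\gamma=1/L$ and $N=d=\lceil L^2\rceil$, as $\epsilon\to0$. A revisiting learner that processes one instance at a time attains error $\epsilon$ in time $\mathrm{poly}(1/\epsilon)$. A $B$-learner can have SQ cost $\mathrm{poly}(1/\epsilon)$ if and only if $B=\Omega(N)$. Under Assumption 2, the same equivalence holds for time.*

The corollary follows by substituting $\kappa=\sqrt L$ into Theorems 3 and 4, since $F=\epsilon^{-o(1)}$ and $\sqrt{NL}=o(N)$. The other proofs are in the appendix.

## 6. Conclusions

Processing few instances at a time and reading few instances in total have different computational consequences. In the setting of Corollary 1, the first is compatible with polynomial cost, while the second is not unless a constant fraction of a bag can be read. This supports the per-bag state of Zhu et al. (2023) independently of any particular loss or pooling operator.

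The results are worst-case and assume noiseless labels. They do not show that MIDAM itself reaches high AUC. The lower bounds do not cover multi-epoch training that reads more than $B$ instances of a bag in total. The factor $\log\kappa$ in Theorem 3 and the constant in the threshold remain open.

## A. Technical Lemmas

*Proof of Lemma 1.* The running gate misses a flagged instance with probability at most $(1-1/N)^{NL}\le\epsilon$.

For the extrapolated gate, put $t=(1-p)/p\ge1$. Then
$$|g(i)|\le\mathbb E\,t^Z=e^{r(t-1)}\le e^{r/p}\le A:=\epsilon^{-32N/B},$$
so $|\omega|\le A$. If $X\cap W=\emptyset$, then $\omega=1$. If $x\in W$, then $\omega=0$.

It remains to treat the case where $x\notin W$ and $j\ge1$ other instances are flagged. Extend the sample to a random ordering of the bag, and let $I'$ count the flags among the $K$ instances following $x$. These $K$ instances form a Bernoulli($p$) sample of the other $N-1$, so $I'\sim\mathrm{Bin}(j,p)$. Hence
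$$\mathbb E\,g(I')=(1-p)^j\,\mathbb E\sum_{i\le Z}(-1)^i\binom ji=(1-p)^j\,\mathbb E\Big[(-1)^Z\binom{j-1}{Z}\Big]=(1-p)^je^{-r}\mathrm{Lag}_{j-1}(r),$$
where $\mathrm{Lag}_n$ is the Laguerre polynomial. The bound $|\mathrm{Lag}_n(r)|\le e^{r/2}$ for $r\ge0$ (Abramowitz & Stegun, 1964, 22.14.12) gives $|\mathbb E\,g(I')|\le\epsilon/4$.

Finally, $I=I'$ unless $K\ge B$, which has probability at most $(eNp/B)^B\le e^{-B}$. Since $B\ge36LN/B$, we have $2Ae^{-B}\le2\epsilon^4\le\epsilon/4$. Thus $|\mathbb E\,g(I)|\le\epsilon/2$, and (1) follows. ∎

**Lemma 2.** *For the margin class and $\delta\le1/2$, there is a screener with accuracy $\delta$, cost $\delta^{-O(\kappa)}$, and running time $\mathrm{poly}(d)\,\delta^{-O(\kappa)}$, including the evaluation of its queries and output.*

*Proof.* Put $\zeta=\delta/4$, $\lambda=16/\zeta$ and $k=\lceil\kappa\log(6/\zeta)\rceil$.

*A comparator.* Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$, and write
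$$f^*(x)=\tfrac\zeta2\big(\mathrm{Ch}_k(1+2\langle w,x\rangle)-1\big)=\sum_{l=0}^ka_l\langle w,x\rangle^l.$$
Then $f^*\ge-\zeta$ on $\mathcal X$ and $f^*\le0$ on $H^-$. Also $f^*\ge1$ on $H^+$, because
$$\mathrm{Ch}_k(1+2\gamma)\ge\tfrac12(1+2/\kappa)^k\ge\tfrac12e^{k/\kappa}\ge3/\zeta.$$
The Chebyshev recurrence gives $\sum_l|a_l|\le7^k$. For a set $V$, consider the concave functional
$$\Gamma_V(f)=\mathbb E_P\big[\mathbb 1[x\notin V]\min\{f(x),1\}\big]-\lambda\,\mathbb E_Q\max\{f(x),0\}.$$
The properties of $f^*$ imply $\Gamma_V(f^*)\ge P(H^+\setminus V)-\zeta$.

*Competing with it.* Let $\Phi_l(x)\in\mathbb R^m$ have coordinates $m^{-1/2}\prod_{b=1}^l\langle\sigma_{lib},x\rangle$ for $i\le m$, with independent uniform sign vectors $\sigma_{lib}$. For $x,x'$ in the unit ball, $\langle\Phi_l(x),\Phi_l(x')\rangle$ has mean $\langle x,x'\rangle^l$ and variance at most $3^k/m$. Replace $\Phi_l(x)$ by zero when its squared norm exceeds $2$. By Chebyshev's inequality, this has probability at most $3^k/m$.

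Set $\psi(x)=(\Phi_l(x))_{l\le k}$ and $u^*=(a_l\Phi_l(w))_{l\le k}$. Then $\|\psi(x)\|\le\sqrt{2k+2}$ and $\|u^*\|\le U:=2\cdot7^k$. For $m\ge3^k$ and every $x$,
$$\mathbb E|\langle u^*,\psi(x)\rangle-f^*(x)|\le3\cdot7^k\sqrt{3^k/m}.$$
Choose $m=(2^k/\zeta)^{O(1)}$ to make this at most $\zeta/(2+2\lambda)$. Then $\mathbb E\,\Gamma_V(\langle u^*,\psi\rangle)\ge\Gamma_V(f^*)-\zeta/2$.

Run projected supergradient ascent on $u\mapsto\Gamma_V(\langle u,\psi\rangle)$ over $\|u\|\le U$. The supergradients have norm at most $G=(1+\lambda)\sqrt{2k+2}$, and each coordinate is estimated by two queries. With gradient errors of norm $\eta$, the average of $n$ iterates is within $U(G+\eta)/\sqrt n+2U\eta$ of the maximum. We therefore obtain, at cost $\delta^{-O(\kappa)}$, a function $f$ with
$$\mathbb E\,\Gamma_V(f)\ge P(H^+\setminus V)-2\zeta.\tag{3}$$

*Covering.* Start from $V=\emptyset$. For $n'=\lceil1/\zeta\rceil$ rounds, compute $f$ with fresh features and add $\{f>\zeta\}$ to $V$. In each round,
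$$\Gamma_V(f)\le\zeta+P(\{f>\zeta\}\setminus V)-\lambda\zeta\,Q(f>\zeta).$$
Combine this with (3) and sum over rounds. The newly added sets are disjoint, so the final $V$ satisfies
$$n'\,\mathbb E\,P(H^+\setminus V)+16\,\mathbb E\,Q(V)\le1+3\zeta n'\le4\zeta n'\le8.$$
Both screening guarantees follow. ∎

**Lemma 3.** *For $1\le B\le N$, there are distributions $\nu_0,\nu_1$ on $\{0,1\}^N$ with $\nu_0(\mathbf 0)=0$ and $\nu_1(\mathbf 0)\ge\sqrt\epsilon$ whose restrictions to $B$ random positions have total variation distance $\Delta\le\epsilon^{-cN/B}$. If $B<\min\{N,c\sqrt{NL}\}$, one can take $\Delta=0$.*

*Proof.* Put $\ell=L/2\ge2$. There is $c_0\in(0,1]$ such that every polynomial approximating OR on $\{0,1\}^m$ within $e^{-\ell}$ has degree at least
$$k_m=\min\{m,\ c_0\sqrt{m\ell}\}.$$
For $e^{-\ell}\ge2^{-m}$, this is the bound of Buhrman et al. (1999); see also de Wolf (2008). For smaller errors the degree is $m$, since the top Fourier coefficient of OR has magnitude $2^{-m}$.

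By linear programming duality, some function $\varphi$ on $\{0,1\}^m$ has $\|\varphi\|_1=1$ and $\varphi(\mathbf 0)>e^{-\ell}$, and is orthogonal to all polynomials of degree below $k_m$. Let $\nu_1$ and $\nu_0$ be twice its positive and negative parts. They are probability distributions with the required masses at $\mathbf 0$, and their marginals agree on every set of fewer than $k_m$ coordinates. For $m\le N$, pad them with zeros to length $N$.

Taking $m=N$ gives $\Delta=0$ whenever $B<k_N$. Now suppose $B\ge k_N$, and put $\rho=N/B$ and $a=c_0/16$.

If $a\rho\le1$, use instead the point mass at $\mathbf 1$ as $\nu_0$, and move mass $e^{-\ell}$ from $\mathbf 1$ to $\mathbf 0$ to form $\nu_1$. Then $\Delta\le e^{-\ell}\le e^{-a\rho\ell}$.

If $a\rho>1$, then $B<N$, so $B\ge c_0\sqrt{N\ell}$. Take $m=\lfloor a^2\rho^2\ell\rfloor$. Then $a^2\rho^2\ell/2\le m\le N$, and
$$k_m\ge c_0a\rho\ell/2=8a^2\rho\ell\ge8m/\rho.$$
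The two restrictions have the same conditional law unless at least $k=\lceil k_m\rceil$ of the first $m$ positions are sampled. Hence
$$\Delta\le\binom mk\rho^{-k}\le(e/8)^k\le e^{-8a^2\rho\ell}.\qquad∎$$

**Lemma 4.** *Let $(P,Q)$ be a screening problem for a concept with $x^\circ\in H^+$. There is a task for the same concept with the following properties.*

*(i) A $B$-learner's observation can be simulated within total variation distance $\Delta$ from one sample of $P$ or $Q$, without knowing the concept.*

*(ii) For every bag score $h$, the function $g(x)=h(x,\dots,x)$ satisfies*
$$\Pr_{x\sim P,\,x'\sim Q}[x\in H^+,\ g(x)\le g(x')]\le\frac{2\,(1-\mathrm{AUC}(h))}{\sqrt\epsilon}.$$

*Proof.* A negative bag consists of $N$ copies of $x'\sim Q$. For a positive bag, draw $x\sim P$. Then draw $b\sim\nu_1$ if $x\in H^+$, and $b\sim\nu_0$ otherwise. Position $j$ holds $x^\circ$ if $b_j=1$ and $x$ if $b_j=0$. Since $\nu_0(\mathbf 0)=0$, the bag always contains a witness.

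For (i), always draw $b$ from $\nu_0$ and apply Lemma 3 conditionally on $x$. For (ii), given $x\in H^+$, the positive bag equals $(x,\dots,x)$ with probability at least $\sqrt\epsilon$. Every tied or misranked pair contributes at least $1/2$ to the AUC error. ∎

Call a linear code in $\mathbb F_q^m$ *good* if the span of the coordinatewise products of pairs of its codewords has minimum distance at least $m/2$. We use three examples.

1. The code $\mathbb F_2$ is good, with length and dimension $1$.
2. For $q\ge4s$, the Reed–Solomon code of dimension $s$ and length $4s$ is good.
3. Over $\mathbb F_{256}$, there is a good code of every dimension $s$ with length at most $240s$.

For the third, let $A\ge16$ be a power of $16$ with $s\le A\le16s$. Garcia & Stichtenoth (1996) give a function field over $\mathbb F_{256}$ of genus at most $A$ with more than $15A$ rational places. By Riemann–Roch, the functions with a pole of order at most $2A$ at one such place, and no other poles, form a space of dimension greater than $A$. Evaluate an $s$-dimensional subspace at $15A$ other rational places. A nonzero sum of products has at most $4A$ zeros, so the code is good.

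**Lemma 5.** *Let $q$ be a prime or a power of two, $\lambda=\lceil\log_2q\rceil$ and $n=\lfloor\kappa/(9\lambda)\rfloor\ge1$. Fix a good code of length $m$ and dimension $s$, and a nonempty set $E\subseteq\mathbb F_q$. Put $K=m\lambda^2$. There are a set $\mathcal Y$ of size at most $(n+1)^K$ and vectors $w(v)$, $x_y(z)$, $x^\circ$ in the unit ball of dimension $K(n+1)^2+2$ such that, for all $v,z\in\mathbb F_q^{ns}$:*

- *if $\langle v,z\rangle\in E$, then $\langle w(v),x_y(z)\rangle\ge2\gamma$ for some $y\in\mathcal Y$;*
- *if $\langle v,z\rangle\notin E$, then $\langle w(v),x_y(z)\rangle\le-2\gamma$ for every $y\in\mathcal Y$;*
- *$\langle w(v),x^\circ\rangle=1/3$.*

*Proof.* Reorder coordinates so that the encoding is systematic on the first $s$ positions. Split $v$ and $z$ into $n$ blocks of length $s$, with encodings $V^l$ and $Z^l$. Choose $g_1,\dots,g_\lambda\in\mathbb F_q$ whose subset sums cover $\mathbb F_q$, and fix binary expansions
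$$V^l_i=\sum_e\alpha^l_{ie}g_e,\qquad Z^l_i=\sum_f\beta^l_{if}g_f.$$
For each of the $K$ triples $k=(i,e,f)$, define the integer $t_k=\sum_l\alpha^l_{ie}\beta^l_{if}\in\{0,\dots,n\}$.

For $y\in\{0,\dots,n\}^K$, let $A(y)\in\mathbb F_q^m$ have entries $A(y)_i=\sum_{e,f}y_{(i,e,f)}g_eg_f$. Let $\mathcal Y$ consist of those $y$ for which $A(y)$ lies in the span of products of codewords and $\sum_{i\le s}A(y)_i\in E$. This set does not depend on $v$ or $z$.

We have $A(t)_i=\sum_lV^l_iZ^l_i$, so $A(t)$ lies in that span and $\sum_{i\le s}A(t)_i=\langle v,z\rangle$. If $\langle v,z\rangle\in E$, then $t\in\mathcal Y$. Otherwise, for every $y\in\mathcal Y$, the words $A(y)$ and $A(t)$ differ in at least $m/2$ positions, and so $\|y-t\|^2\ge m/2$.

Define the real vectors
$$a_k=\big(n^{-1/2}(\alpha^l_{ie})_l,\ 1\big),\qquad b_k=\big(n^{-1/2}(\beta^l_{if})_l,\ -y_k/n\big).$$
Their squared norms are at most $2$, and $\langle a_k,b_k\rangle=(t_k-y_k)/n$. With $\mu=1/(4\lambda^2n^2)$, set
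$$w(v)=\tfrac13\big(\mu,\ -K^{-1/2}(a_k\otimes a_k)_k,\ 1\big),\qquad x_y(z)=\tfrac13\big(1,\ K^{-1/2}(b_k\otimes b_k)_k,\ 0\big),$$
and let $x^\circ$ be the last basis vector. Both displayed vectors have squared norm at most $2/3$, and
$$\langle w(v),x_y(z)\rangle=\frac19\Big(\mu-\frac{\|y-t\|^2}{Kn^2}\Big).$$
This equals $\mu/9$ at $y=t$ and is at most $-\mu/9$ when $\|y-t\|^2\ge m/2$. The choice of $n$ gives $\mu/9\ge2\gamma$. ∎

## B. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Consider one outer round. Every $Q_V$ is supported on $H^-$, so all calls to the screener are valid. If a call returns $V'$, then
$$Q(V\cap V')\le\big(Q(V)+\beta/2\big)\,Q_V(V'),$$
whose conditional expectation is at most $Q(V)/2+\beta/4$. After $J$ calls, conditionally on $W$,
$$\mathbb E\,Q(V)\le2^{-J}+\beta/2\le\beta,\qquad\mathbb E\,P_W(H^+\setminus V)\le J\delta_*=\frac1{4N}.\tag{4}$$

Let $m_r$ be the probability that a positive bag is disjoint from $W$ after $r$ rounds. In the next round, (1) gives $\mathbb E_{\mathcal D_+}[\omega]\le m_r+\epsilon$. A bag that is still missed afterwards had $\pi=1$ and contains an instance of $H^+\setminus V$. Therefore
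$$\frac{m_{r+1}}N\le\mathbb E_{\mathcal D_+}\big[\pi\,\mathbb 1[x\in H^+\setminus V]\big]\le(m_r+2\epsilon)\,P_W(H^+\setminus V).$$
By (4), $\mathbb E\,m_{r+1}\le\mathbb E\,m_r/4+\epsilon/2$, so $\mathbb E\,m_R\le4^{-R}+2\epsilon/3$. A negative bag is flagged with probability at most $NQ(W)$. Hence
$$\mathbb E[1-\mathrm{AUC}(h)]\le4^{-R}+\tfrac23\epsilon+NR\beta\le\tfrac56\epsilon.\tag{5}$$
Lemma 1 and the overhead computed in Section 4.2 give (b) and (c).

In the ungated variant, the argument for (4) gives $\mathbb E\,P(H^+\setminus V)\le\epsilon/(4N)$ and $\mathbb E\,Q(V)\le\beta$. Its error is at most $\epsilon/4+N\beta\le5\epsilon/6$, which proves (a). ∎

*Proof of Theorem 2.* Take a learner of cost $T$ and error $\epsilon$. If $T\Delta>1/4$, the first bound follows from Lemma 3. This cannot occur when $\Delta=0$. Assume therefore that $T\Delta\le1/4$.

Given a screening problem, run the learner on the task of Lemma 4. Average each query over the simulation in part (i), and submit the result to $P$ or $Q$ with tolerance $1/(2T)$. The total error is at most $1/(2T)+2\Delta\le1/T$, so the answers are valid. By part (ii), we obtain $g$ with
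$$\mathbb E\,\Pr[x\in H^+,\ g(x)\le g(x')]\le2\sqrt\epsilon.\tag{6}$$

The values of $g$ are $T$-bit integers. Perform binary search, comparing estimates of $Q(g>t)$ of tolerance $1/8$ with $3/8$. After $T$ queries, we have an integer $t$ with $Q(g>t)\le1/2$ and $Q(g\ge t)\ge1/4$.

Output $V=\{g>t\}$. The probability in (6) is at least $P(H^+\setminus V)/4$, so this is a screener with accuracy $8\sqrt\epsilon$. Its cost is at most $8T$. ∎

## C. Proofs for the Margin Class

**A common reduction.** Apply Lemma 5 with $|\mathcal Y|\le M:=\epsilon^{-1/5}$. Fix $v$, and let $Z_+$ and $Z_-$ be distributions on which $\langle v,z\rangle\in E$ always and never holds, respectively. Let $P$ and $Q$ be the laws of $x_y(z)$ for uniform $y\in\mathcal Y$ and $z\sim Z_+$ or $z\sim Z_-$. This is a screening problem for $w(v)$, and $x^\circ$ is a witness. Its dimension is at most $\kappa^2L$, since $K\le\log_2M$ and $n+1\le\kappa$; pad with zeros to dimension $d$.

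Run a learner with error $\epsilon$ on the task of Lemma 4, and put $G(z)=\max_yg(x_y(z))$. If $G(z_+)\le G(z_-)$, then at least one of the $|\mathcal Y|^2$ pairs $(y,y')$ makes $x_y(z_+)$ a witness scored no higher than $x_{y'}(z_-)$. Lemma 4(ii) therefore gives
$$\mathbb E\Pr_{z_\pm\sim Z_\pm}[G(z_+)\le G(z_-)]\le2\sqrt\epsilon\,M^2=2\epsilon^{1/10}\le\tfrac1{20}.\tag{7}$$
The last inequality holds under the hypotheses of either theorem.

*Proof of Theorem 3.* The upper bounds follow from Theorem 1 and Lemma 2, since $1/\delta_*\le(NL)^{O(1)}$. For a sample-based learner, answer each of the $T$ queries by an average of $O(T^2\log(T/\epsilon))$ observations. All answers are valid except with probability $\epsilon/6$, which the slack in (5) absorbs.

For the lower bounds, note that $M\ge\kappa\ge n+1$. Let $s=\lfloor\log M/(15360\log\kappa)\rfloor$. If $s\ge1$, use the good code over $\mathbb F_{256}$, for which $K\le15360s$. Otherwise use the code $\mathbb F_2$, with $s=K=1$. In both cases,
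$$|\mathcal Y|\le M,\qquad ns\ge c\kappa L/\log\kappa.$$

Let $E$ be the elements of absolute trace $1$. The characters $\chi_v(z)=(-1)^{\mathrm{Tr}\langle v,z\rangle}$ are orthonormal under the uniform distribution. For $v\ne0$, let $Z_\pm$ have density $1\mp\chi_v$. We now apply the standard SQ argument for parities (Kearns, 1998).

Suppose the cost satisfies $T\Delta\le1/4$, and fix the learner's random bits. After averaging over the simulation of Lemma 4, a query becomes a function $\phi(z)\in[-1,1]$ that does not depend on $v$. Answer with its mean under uniform $z$ whenever this is valid, and with the exact value otherwise. The uniform mean is valid if $|\hat\phi(v)|\le1/(2T)$. By Parseval's identity, this fails for at most $4T^2$ values of $v$. Thus all but $4T^3$ values of $v$ produce the same transcript and the same $G$.

For this $G$, let $r(z)=\mathbb E_{z'}\,\mathrm{sign}(G(z)-G(z'))$ with $z'$ uniform. By antisymmetry, the AUC of $G$ on $(Z_+,Z_-)$ is $1/2-\hat r(v)$. It exceeds $3/4$ for at most $16$ values of $v$. For every remaining $v$, the probability in (7) is at least $1/4$. Averaging over $v\ne0$ and the random bits yields
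$$\frac1{20}\ge\frac14\Big(1-\frac{4T^3+16}{q^{ns}-1}\Big).$$
Hence $T\ge2^{cns}\ge\epsilon^{-c\kappa/\log\kappa}$, unless $T\Delta>1/4$. The two cases of Lemma 3 give (a) and (b). ∎

*Proof of Theorem 4.* Set $D=\lfloor\kappa L/\xi^5\rfloor$ and take $q$ from Assumption 2. Then $\lambda=O(\xi)$ and $n=\Omega(\kappa/\xi)$. Use the Reed–Solomon code of dimension $s=\lceil(D+1)/n\rceil=O(1+L/\xi^4)$. Its length $4s$ is at most $q$, and
$$\log|\mathcal Y|\le4s\lambda^2\log(n+1)=O(\xi^3+L/\xi)\le L/5.$$

Regard an LWE sample as a vector $z$, and put $v=(-\sigma,1)$, padding both with zeros. Then $\langle v,z\rangle=e$. Let $Z_-$ be the law of $z$ conditioned on $|e|<q/8$. Obtain $Z_+$ by adding $\lfloor q/2\rfloor$ to coordinate $D+1$. Let $E$ be the residues at distance more than $q/4$ from zero. The common reduction applies, and the conditioning changes each sample by $e^{-\Omega(D^4)}$ in total variation.

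Suppose a learner has time $T\le2^D$ with $T\Delta\le1/10$. Given samples that are either LWE or uniform, simulate its observations by Lemma 4(i), stopping training and each evaluation after $T$ steps. Form $z_+$ and $z_-$ from two fresh samples, and accept if $G(z_+)>G(z_-)$.

On uniform samples, $z_+$ and $z_-$ are independent and identically distributed, so the acceptance probability is at most $1/2$. On LWE samples, (7) shows that it is at least $1-1/20-1/10-o(1)>3/4$.

The slack in the norms and margins of Lemma 5 allows the instances to be rounded to $O(\log(d/\gamma))$ bits per coordinate. Hardwire $\mathcal Y$ and, to total variation error $2^{-2D}$, the law of the number of sampled copies of $x^\circ$. The distinguisher is then a circuit of size
$$\mathrm{poly}(T,M,N,d)\le(TD/\epsilon)^{O(1)}.$$
Since $D\ge\lfloor\xi L\rfloor$ and $\xi$ is large, Assumption 2 forces $T\ge2^{cD}$. Thus every learner has $T\ge2^{cD}$ or $T\Delta>1/10$, and Lemma 3 completes the proof. ∎

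*Proof of Proposition 1.* Let $k=\lceil8N/\epsilon\rceil$ and $\eta=\epsilon/(16N)$. Unions of $k+1$ halfspaces have VC dimension $O(dk\log k)$. Polynomially many samples of the instance marginals $P$ and $Q$ therefore estimate the masses of all such unions within $\eta$, with probability at least $1-\epsilon/4$.

Start from $W=\emptyset$. For $k$ steps, add the halfspace that covers the most new samples of $P$ among those containing no sample of $Q$. The gains are nonincreasing and sum to at most $1$. The true halfspace $\{\langle w,x\rangle>0\}$ is always eligible, so its remaining empirical gain is at most $1/k$.

On the event above, $P(H^+\setminus W)\le1/k+2\eta\le\epsilon/(4N)$ and $Q(W)\le\eta$. Max pooling of the flags then has expected AUC error at most $\epsilon/4+\epsilon/16+\epsilon/4<\epsilon$. ∎
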